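# MIXING IN THE MINIMIZING FLOW FOR THE MONGE–KANTOROVICH PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the long time behavior of the regularized gradient flow of Angenent, Haker, and Tannenbaum for the quadratic transport cost, and we show that its smooth solutions can mix. Consider the disc, or any even-dimensional ball, with any smooth positive radial densities and any value of the parameter in the Neumann heat regularization. Then there are smooth mass preserving diffeomorphisms whose trajectories converge to a plan which is not a map and which costs as much as the product measure. For the Dirichlet regularization and suitable densities on the disc, this happens on an open subset of the rotationally symmetric twist maps. In the opposite direction, for smooth positive densities and a smooth convex source domain, there is a residual set of smooth initial maps for which convergence to a map implies convergence to the optimal map. This last result also holds for Brenier's Stokes version of the flow.

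**Key words.** optimal transport, gradient flows, mixing, loss of compactness, generic convergence

**AMS subject classifications.** 49Q22, 35B40, 35Q35, 37L15

## 1. Introduction

In this paper we consider two questions about the minimizing flow of Angenent, Haker, and Tannenbaum [2]. Must a trajectory which starts at a smooth map converge to a map? If it does, is that map the optimal one? For the regularized flow we show that the first answer is no, and that the second answer is yes for generic initial maps on convex domains.

We recall the setting. Let $\Omega_0,\Omega_1\subset\mathbb R^d$, $d\ge2$, be smooth bounded domains with diffeomorphic closures. Let $\mu_0,\mu_1$ be measures of equal mass on them, whose densities, also written $\mu_0,\mu_1$, are smooth and positive up to the boundary. The $L^2$ Monge–Kantorovich problem is to minimize

$$M(u)=\frac12\int_{\Omega_0}|x-u(x)|^2\,d\mu_0$$

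over all maps with $u_\#\mu_0=\mu_1$. The minimizer $u_*$ is unique, and it is the only such map which is the gradient of a convex function [5].

A map $u$ determines the plan $\gamma_u=(\mathrm{id}\times u)_\#\mu_0$. The cost extends linearly to the weak\* compact space $\mathfrak X$ of all measures with marginals $\mu_0$ and $\mu_1$. We write $\gamma_\times\in\mathfrak X$ for the normalized product measure, and $\mathfrak D$ for the space of smooth mass preserving diffeomorphisms $\bar\Omega_0\to\bar\Omega_1$ with the $C^\infty$ topology.

**1.1. The flow.** Let $\mathcal P$ be the Helmholtz projection of $\mathfrak H=L^2(\Omega_0;\mathbb R^d)$ onto the divergence-free fields tangent to the boundary. For the quadratic cost, the regularized flow of [2] is

$$\partial_tu^t+v^t\cdot\nabla u^t=0,\qquad v^t=\frac1{\mu_0}\mathcal Ku^t,\tag{1}$$

with $\mathcal K=\mathcal P\mathcal A^2\mathcal P$. The smoothing operator chosen in [2, section 8.1] is the Neumann heat operator $\mathcal A=e^{\varepsilon\Delta_N}$, acting on each component. We will also use the Dirichlet heat operator $e^{\varepsilon\Delta_D}$, and Brenier's variant [6], in which $\mathcal K$ is the solution operator of the Stokes problem with no-slip boundary condition. In all cases

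$$\frac d{dt}M(u^t)=-(u^t,\mathcal Ku^t)_{\mathfrak H}.\tag{2}$$

By [2, Theorem 9.1 and Proposition 9.6], the regularized flow has unique global solutions. Moreover, for every limit point $\gamma$ of $\gamma^t=\gamma_{u^t}$, the conditional mean $\mathbb E_\gamma(y\mid x)$ is a gradient. Two things separate this from a solution of the transport problem: $\gamma$ might not be a map, and the potential might not be convex.

**1.2. Mixing.** The first possibility is illustrated in [2, Figure 1] by a prescribed family of twists of the disc, which is not claimed to solve (1). We show that the limit in that figure is reached by actual solutions.

Let $d$ be even, let $\Omega_0=\Omega_1$ be the unit ball of $\mathbb R^d=\mathbb C^{d/2}$, and let the densities be radial. A *twist map* is a map $e^{i\theta}u_*$, where $\theta$ is a smooth real radial function. It belongs to $\mathfrak D$ and is isotopic to $u_*$ within $\mathfrak D$. Define $\bar\gamma\in\mathfrak X$ by

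$$\int\varphi\,d\bar\gamma=\int_{\Omega_0}\frac1{2\pi}\int_0^{2\pi}\varphi\big(x,e^{is}u_*(x)\big)\,ds\,d\mu_0(x).\tag{3}$$

This plan sends each point to the uniform distribution on a circle, and $M(\bar\gamma)=M(\gamma_\times)$.

**THEOREM 1.1.** *Let $\mu_0,\mu_1$ be any smooth positive radial densities of equal mass on the closed unit ball of even dimension. Let $\mathcal A=e^{\varepsilon\Delta_N}$ with any $\varepsilon>0$. Then there is a twist map $u^0$ for which $\gamma^t\rightharpoonup\bar\gamma$ as $t\to\infty$. In particular, no sequence $u^{t_n}$ with $t_n\to\infty$ converges in measure.*

*In fact, every twist map can be turned into such an initial map by adding to its angle an element of one fixed finite-dimensional space.*

See Theorem 6.1 for a more precise statement. For Lebesgue measure on the disc, where the optimal map is the identity, $u^0$ can be taken to be a real analytic area preserving diffeomorphism.

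These solutions are found by a shooting argument. With the Dirichlet boundary condition, mixing can be stable within the symmetric class.

**THEOREM 1.2.** *Let $\mathcal A=e^{\varepsilon\Delta_D}$ on the unit disc. For every $\varepsilon>0$ there are smooth positive radial densities and a nonempty, relatively open set of twist maps $u^0$ for which $\gamma^t\rightharpoonup\bar\gamma$.*

**1.3. Generic limits.** Brenier [6, section 1.3] argued heuristically that, for a large class of data, trajectories should converge strongly and their limits should have convex potentials. He left this as an open question; see also [12, section 7]. Theorem 1.1 shows that, for the regularization of [2], smoothness and a positive Jacobian do not give strong convergence. They do not give convexity either, since $-\mathrm{id}$ is stationary on the disc. Convexity does, however, hold generically.

**THEOREM 1.3.** *Let $\Omega_0$ be convex, and let $\mathcal K$ be the Stokes solution operator or come from one of the two heat operators. There is a dense $G_\delta$ set of initial maps $u^0\in\mathfrak D$ with the following property. If $u^t$ converges weakly in $L^2$ as $t\to\infty$, then its limit is the gradient of a convex function. If $u^t$ converges strongly in $L^2$, then its limit is $u_*$.*

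No symmetry or smallness is assumed here. We do not prove that generic trajectories converge, and we do not know whether mixing occurs on an open subset of all of $\mathfrak D$. Our mixing examples concern the heat regularizations only.

**1.4. Earlier work and method.** For the unregularized flow, Nguyen and Nguyen [13] proved convergence from data close to gradients of strictly convex potentials. Jansson and Modin [9] treated a Gaussian reduction. Kiselev and Yao [10] proved unbounded growth of Sobolev norms for the related porous media equation, but such growth is compatible with strong $L^2$ convergence. Mixing is well known for prescribed velocity fields [1] and for conservative equations near a persistent shear [3]. In (1), by contrast, the velocity tends to zero, and the finite drop in cost has to pay for an infinite amount of stirring.

In our solutions this cost is stored in a thin boundary layer, where on average $u^t(x)$ points away from $x$. The flow lowers the cost by making the layer thinner. A smooth kernel can do that only by rotating the whole ball differentially. An interior critical point of the rotation profile would create an oscillating force larger than the driving force. The main step, in section 4, is to show that there is no such point if the angle is flat to high enough order at the boundary.

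We use the Sturm–Liouville way of counting zeros (see [4]) and Ważewski's topological principle [15]. Theorem 1.3 is an analogue of the avoidance of strict saddles in finite dimensions [11], and its proof uses the classical invariant cone argument for instability (see [8]).

## 2. Twist maps

In sections 2–7 we work on the ball and write radial functions in the variable

$$z=1-|x|^2\in[0,1].$$

Thus $z=0$ is the boundary and $z=1$ is the center. A radial function is smooth exactly when it is smooth in $z$. Primes on functions denote derivatives.

The map $r^2\mapsto\mu_j(\{|x|<r\})^{2/d}$ is a smooth diffeomorphism of closed intervals. Hence the radial monotone map, which is $u_*$, has the form $u_*(x)=\rho(z)x$, where $\rho$ is smooth and positive and $\rho(0)=1$.

For radial $g$ one has $\Delta(gx)=(Lg)x$, and the Neumann condition for $gx$ becomes a Robin condition for $g$:

$$Lg=4(1-z)g''-2(d+2)g',\qquad g'(0)=\tfrac12g(0).\tag{4}$$

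Equivalently, $Lg=4(1-z)^{-d/2}\big((1-z)^{d/2+1}g'\big)'$. This is the radial Laplacian in dimension $d+2$. Put $\tau=2\varepsilon$, let $G(z,\tilde z)$ be the kernel of $e^{\tau L}$ with respect to $(1-\tilde z)^{d/2}d\tilde z$, and set

$$\omega(z)=\rho(z)(1-z)^{d/2},\qquad\text{so that}\quad\omega(0)=1,\quad\omega(1)=0.$$

**LEMMA 2.1.** *The trajectory of a twist map is $u^t=e^{i\theta^t}u_*$, where*

$$\partial_t\theta^t(z)=-\frac1{\mu_0(z)}\int_0^1G(z,\tilde z)\,\omega(\tilde z)\sin\theta^t(\tilde z)\,d\tilde z.\tag{5}$$

*With a constant $c_d>0$, its cost is*

$$M(u^t)=M(\gamma_\times)-c_dF,\qquad F=\int_0^1\mu_0\,\omega\cos\theta^t\,dz.\tag{6}$$

*Proof.* In $u=\rho\cos\theta\,x+\rho\sin\theta\,ix$, the first term is a gradient, and the second is divergence free and tangential. Hence $\mathcal Ku=e^{\tau L}(\rho\sin\theta)\,ix$. Since $(ix)\cdot\nabla u=iu$, equation (1) reduces to (5).

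Equation (5) is a globally Lipschitz ODE in $C^0[0,1]$, and its right-hand side is Lipschitz from $C^0$ into every $C^j$. So it has global smooth solutions which depend continuously on the data. By uniqueness they give the trajectories of (1).

Formula (6) follows by expanding $|x-u|^2$, because both measures have mean zero. ∎

**LEMMA 2.2.** *Let $s(t)\to\infty$. Suppose that on each compact subinterval of $(0,1)$ one has $(\theta^t)'\ge cs(t)$ and $|(\theta^t)''|\le Cs(t)$ for large $t$, with $c>0$. Then $\gamma^t\rightharpoonup\bar\gamma$.*

*Proof.* Integration by parts gives $\int_0^1ge^{in\theta^t}dz\to0$ for $n\ne0$ and $g\in C_c^1(0,1)$, and hence for all $g\in L^1$. Now expand $\varphi(x,e^{is}u_*(x))$, for smooth $\varphi$, in a Fourier series in $s$. Only the constant term survives in the limit, and it gives (3). ∎

## 3. Splitting the heat kernel

In this section we decompose $G$ according to the order of vanishing at the boundary.

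Let $0<\lambda_0<\lambda_1<\cdots$ be the eigenvalues of $-L$. The eigenfunctions, normalized by $\varphi_n(0)=1$, are

$$\varphi_n(z)=J(\lambda_n(1-z))/J(\lambda_n).$$

Here $J$ is the entire function proportional to $w^{-d/4}J_{d/2}(\sqrt w)$ with $J(0)=1$.

We use the following classical facts about Bessel functions [14]. The function $\varphi_n$ has exactly $n$ zeros in $[0,1]$. One has $J'<0$ on $[0,w_1]$, where $w_1$ is the first zero of $J$. The sequence $\sqrt{\lambda_n}-\pi n$ converges, and

$$\lambda_m-\lambda_n\ge c(m^2-n^2)\quad(m>n),\qquad\|\varphi_n\|\asymp1,\qquad\|\varphi_n\|_{C^j}\le C_j(1+n)^{C_j},\tag{7}$$

where $\|\cdot\|$ is the norm of $L^2((1-z)^{d/2}dz)$. On bounded sets of complex $z$, the $\varphi_n$ grow at most exponentially in $n$.

By the eigenvalue equation, $\lambda_n\varphi_n^2+4(1-z)(\varphi_n')^2$ is nondecreasing. Hence, uniformly in $n$,

$$|\varphi_n|+|\varphi_n'|\ge c\ \text{ on }[0,1],\qquad|\varphi_n(1)|\ge1.\tag{8}$$

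Put $\nu_n=e^{-\tau\lambda_n}/\|\varphi_n\|^2$, and let $\pi_0,\pi_1,\dots$ be the orthonormal polynomials of the measure $\sum\nu_n\delta_{\lambda_n}$. Then $G=\sum\nu_n\varphi_n\otimes\varphi_n$. We define the entire functions

$$\psi_j=\sum_n\nu_n\pi_j(\lambda_n)\varphi_n.$$

**LEMMA 3.1.** *There are numbers $\beta_j\ne0$ and smooth functions $p_j$ with $p_j(0)=1$ such that*

$$\chi_j:=\psi_j/\mu_0=\beta_jz^{2j}p_j(z).$$

*For each $k$ there is a smooth function $H$ with*

$$G(z,\tilde z)=\sum_{j<k}\psi_j(z)\psi_j(\tilde z)+(z\tilde z)^{2k}H(z,\tilde z),\qquad\frac{H(z,0)}{\mu_0(z)}=\mu_0(0)\beta_k^2\,p_k(z).\tag{9}$$

*Along any solution of* (5),

$$\frac{dF}{dt}\ge\sum_{j<k}\Big(\int_0^1\psi_j\,\omega\sin\theta\,dz\Big)^2.\tag{10}$$

*Proof.* Suppose all the functions $L^ig$ satisfy the Robin condition and $L^ig(0)=0$ for $i<k$. Then $g=O(z^{2k})$ and $L^kg(0)=4^kg^{(2k)}(0)$. This follows by induction, since $g(0)=g'(0)=0$ and $Lg=O(z^{2k-2})$.

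We have $(\pi_i(-L)\psi_j)(0)=\delta_{ij}$, so $\psi_j$ vanishes to order exactly $2j$.

Let $R_k=G-\sum_{j<k}\psi_j\otimes\psi_j$. For $i<k$, applying $\pi_i(-L)$ in $\tilde z$ and setting $\tilde z=0$ gives $\psi_i(z)-\psi_i(z)=0$. So $R_k$ vanishes to order $2k$ in $\tilde z$, and by symmetry in $z$. The value of $H(z,0)$ follows from $R_k=\psi_k\otimes\psi_k+R_{k+1}$.

Finally, with $f_n=\int\varphi_n\omega\sin\theta\,dz$ one has $dF/dt=\sum\nu_nf_n^2$. So (10) is Bessel's inequality in $\ell^2(\nu)$. ∎

## 4. A monotone rotation profile

Our solutions will rotate with an angular velocity close to a multiple of $\chi_k$. The next proposition makes this profile monotone.

**PROPOSITION 4.1.** *Let $\Lambda>0$. If $k$ is large enough, then $\psi_k$ has no zeros in $(0,1]$, and $\psi_k'/\psi_k>\Lambda$ there.*

We may increase $\Lambda$ so that $\delta=1/(32\Lambda)<\tau$. The idea is to run the heat equation backward from $\psi_k$ for time $\delta$. This produces almost exactly $\varphi_k$, and we then follow the central nodal interval of $\varphi_k$ forward again.

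**4.1. One eigenfunction dominates.** Write $\psi_k=\sum c_n\varphi_n$, where $c_n=\nu_n\pi_k(\lambda_n)$.

**LEMMA 4.2.** *As $k\to\infty$, a constant multiple of $\sum c_ne^{\delta\lambda_n}\varphi_n$ equals $\varphi_k+o(1)$ in $C^1[0,1]$.*

*Proof.* Take any finite set of eigenvalues as interpolation nodes, and let $l_n$ be the Lagrange polynomial of the node $\lambda_n$. For $m>n$ and $D=\lambda_m-\lambda_n$, (7) gives

$$|l_n(\lambda_m)|=\prod_{j\ne n}\Big|1+\frac D{\lambda_n-\lambda_j}\Big|\le\prod_{i\ge1}\Big(1+\frac D{ci^2}\Big)^2\le e^{C\sqrt D}.$$

Let $b_n=|c_n|e^{\delta\lambda_n}$ and $b=\max b_n>0$.

First use the nodes $\lambda_0,\dots,\lambda_{k-1}$. For $n<k$, orthogonality of $\pi_k$ and $l_n$ says that $c_n=-\sum_{m\ge k}c_ml_n(\lambda_m)$. Thus

$$b_n\le b\sum_{m\ge k}e^{-\delta D+C\sqrt D}\qquad(n<k).$$

Next use the nodes $\lambda_0,\dots,\lambda_k$. Interpolation of $\pi_k$ gives $c_m=\sum_{n\le k}(\nu_m/\nu_n)c_nl_n(\lambda_m)$. Thus

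$$b_m\le Cb\sum_{n\le k}e^{-(\tau-\delta)D+C\sqrt D}\qquad(m>k).$$

In both sums $D\ge ck(m-n)$. For large $k$ we conclude that $b_n\le Cbe^{-c'k|n-k|}$ for all $n\ne k$. So $b=b_k$, and the last bound in (7) finishes the proof. ∎

Let $\eta=\delta/N$, and put

$$h_j=(1-\eta L)^j\psi_k,\qquad0\le j\le N.$$

These are nonzero entire functions which satisfy the Robin condition. We have $(1+\eta\lambda_n)^N\uparrow e^{\delta\lambda_n}$ as $N\to\infty$. So we can choose $N=N(k)\ge k$ so large that $32\eta\Lambda^2\le1$ and a multiple $h$ of $h_N$ equals $\varphi_k+o(1)$ in $C^1$.

For large $k$, (8) shows that the functions on the segment from $\varphi_k$ to $h$ have no double zeros and no zeros at the endpoints. Hence $h_N$ has exactly $k$ zeros in $[0,1]$, all simple. Moreover, $h(1-w/\lambda_k)/\varphi_k(1)\to J(w)$ in $C^1$ on bounded intervals of $[0,\infty)$. Therefore, for large $k$,

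$$h_N'/h_N\ge c\lambda_k>2\Lambda\quad\text{to the right of the last zero of }h_N.\tag{11}$$

We fix such a $k$.

**4.2. Counting sign changes.** Let $Z_j$ be the number of sign changes of $h_j$ in $(0,1)$. Let $z_j$ be the last of them, or $0$ if there are none, and put $\mathcal I_j=(z_j,1]$.

**LEMMA 4.3.** *One has $Z_0=0$. After replacing $\psi_k$ by $-\psi_k$ if necessary,*

$$h_j\ge0\ \text{ on }\mathcal I_j\quad(j\le N),\qquad h_{j+1}\le0\ \text{ on }\mathcal I_j\setminus\mathcal I_{j+1}\quad(j<N).\tag{12}$$

*Proof.* The sign changes of $h_j$ cut $[0,1]$ into $Z_j+1$ intervals. In each one choose a point where $|h_j|$ is largest. By the Robin condition this point is not $0$. Whether it is an interior point or the point $1$, (4) shows that $h_jLh_j\le0$ there. So $h_{j+1}$ has the sign of $h_j$ at each chosen point, and $Z_{j+1}\ge Z_j$.

For $j<k$, the function $h_j$ vanishes at $0$ to order exactly $2k-2j\ge2$. Then $h_{j+1}\sim-4\eta h_j''$ has the sign opposite to $h_j$ near $0$, and so $Z_{j+1}\ge Z_j+1$.

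Since $Z_N=k$, we get $Z_0=0$, and all these inequalities are equalities. Thus $h_{j+1}$ has only the sign changes we have just found. It has none after the last chosen point. It has exactly one between that point and the preceding chosen point, or $0$ when $j=0$. This is (12). ∎

**4.3. Proof of Proposition 4.1.** We first show by downward induction that $h_j'>0$ on $\mathcal I_j$. For $j=N$ this follows from (11). Assume it holds for $j+1$.

On $\mathcal I_j\setminus\mathcal I_{j+1}$ we have $\eta Lh_j=h_j-h_{j+1}\ge h_j$, so $(1-z)^{d/2+1}h_j'$ is strictly increasing there. As $h_j'(z_j)\ge0$, we get $h_j'>0$ on that set.

If $h_j'\le0$ somewhere in $\mathcal I_j$, then $h_j'$ therefore has a nonpositive minimum over $\mathcal I_j$ at a point of $\mathcal I_{j+1}$. At that point, even if it is $1$,

$$(Lh_j)'=4(1-z)h_j'''-2(d+4)h_j''\ge0.$$

Hence $h_{j+1}'\le h_j'\le0$ there, which is a contradiction.

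It follows that $h_j>0$ on $\mathcal I_j$. The function $\ell=h_j'/h_j$ is positive there and tends to $+\infty$ at $z_j$. Let $m_j$ be its minimum. At a minimum point one has $\ell'\le0$, $(1-z)\ell'=0$, and $(1-z)\ell''\ge0$. So the quotient

$$q=\frac{h_{j+1}}{h_j}=1-4\eta(1-z)(\ell'+\ell^2)+2\eta(d+2)\ell$$

satisfies $q\ge1-4\eta m_j^2$ and $q'\le4\eta m_j^2$ at that point.

If $m_j\le2\Lambda$, then $q\ge\frac12$, and by (12) the point belongs to $\mathcal I_{j+1}$. Hence

$$m_{j+1}\le m_j+q'/q\le m_j+32\eta\Lambda^2.$$

If we had $m_0\le\Lambda$, induction would give $m_N\le\Lambda+32\delta\Lambda^2=2\Lambda$, contrary to (11). So $m_0>\Lambda$. ∎

From now on we fix $k\ge1$ so large that the proposition holds with some $\Lambda>\max|\mu_0'/\mu_0|$. Then $z^{2k}p_k=\chi_k/\beta_k$ has positive derivative on $(0,1]$, and so

$$2kp_k+zp_k'>0\quad\text{on }[0,1].\tag{13}$$

## 5. The boundary layer

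Near the boundary, the angle will look like a rescaling of one of the polynomials

$$Q_\alpha(\zeta)=\alpha_0+\alpha_1\zeta^2+\dots+\alpha_{k-1}\zeta^{2k-2}+\zeta^{2k},\qquad\alpha\in\mathbb R^k.$$

**5.1. The model integrals.** For $0\le j\le k$ let

$$I_j(\alpha)=\int\zeta^{2j}e^{iQ_\alpha(\zeta)}d\zeta,\qquad U(\alpha)=\operatorname{Re}I_0(\alpha),$$

where the integral runs from $0$ to infinity along the ray $\arg\zeta=\pi/4k$. These functions are smooth in $\alpha$. For large $|\zeta|$ one has $\operatorname{Im}Q_\alpha\ge0$ in the sector between this ray and the real axis. So Cauchy's theorem gives $U=\int_0^\infty\cos Q_\alpha\,d\zeta$.

Differentiating in $\alpha_j$, and using $\int(\zeta e^{iQ_\alpha})'d\zeta=0$, we find

$$\frac{\partial U}{\partial\alpha_j}=-\operatorname{Im}I_j\quad(j<k),\qquad2k\operatorname{Im}I_k=U+\sum_{j<k}2j\alpha_j\frac{\partial U}{\partial\alpha_j}.\tag{14}$$

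**LEMMA 5.1.** *There is a compact parallelepiped $B\subset\mathbb R^k$ with $\min_BU<0$ and $\min_BU<\min_{\partial B}U$.*

*Proof.* Let $Q$ be an even polynomial with $Q'=2k\zeta\prod_{j=1}^{k-1}(\zeta^2-j^2)$. The values $q(0),\dots,q(k-1)$ are linear coordinates on the space of even polynomials $q$ of degree less than $2k$. For $\kappa>0$, the identity

$$\kappa Q(\zeta)+q(\zeta)=Q_\alpha(\kappa^{1/2k}\zeta)$$

defines an affine bijection $q\mapsto\alpha$. By stationary phase, as $\kappa\to\infty$ and uniformly for bounded $q$,

$$\kappa^{\frac12-\frac1{2k}}U(\alpha)=\kappa^{\frac12}\int_0^\infty\cos(\kappa Q+q)\,d\zeta=\sum_{j<k}A_j\cos\big(q(j)+s_j\big)+o(1).$$

Here $A_j>0$ is independent of $\kappa$, and $s_j=s_j(\kappa)\in[0,2\pi)$.

Consider the cube $0\le q(j)+s_j\le2\pi$. The sum equals $-\sum A_j$ at its center, and is larger by at least $2\min A_j$ on its boundary. Take for $B$ the image of this cube, with $\kappa$ large. ∎

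By (14), $\operatorname{Im}I_k<0$ at every minimum point of $U$ in $B$. By Sard's theorem we can choose a regular value $U_1<0$ of $U$ slightly above $\min_BU$. Compactness then gives $c_0>0$ such that, in $B$,

$$\begin{gathered}\min_BU<U_1-c_0,\qquad U>U_1+c_0\ \text{ on }\partial B,\\ \operatorname{Im}I_k\le-c_0\ \text{ where }U\le U_1+c_0,\qquad|\nabla U|\ge c_0\ \text{ where }|U-U_1|\le c_0.\end{gathered}\tag{15}$$

**5.2. Comparison with the model.** Fix a smooth function $\vartheta$ with $\vartheta(0)=0$. We consider angles

$$\theta=\vartheta+\sum_{j<k}a_j\chi_j+z^{2k}S(z)\tag{16}$$

with $S(0)>0$, and describe them by

$$\sigma=S(0)^{-1/2k},\qquad p=S/S(0),\qquad\alpha_j=\beta_j\sigma^{2j}a_j.$$

The number $\sigma$ is the width of the layer. By (13), we can fix $r>0$ so that $2kp+zp'$ has a positive lower bound whenever $\|p-p_k\|_{C^3}\le r$.

**LEMMA 5.2.** *Let $0\le j\le k$. As $\sigma\to0$,*

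$$\int_0^1z^{2j}f(z)e^{i\theta(z)}dz=\sigma^{2j+1}\big(f(0)I_j(\alpha)+o(1)\big),$$

*uniformly for $\alpha\in B$, $\|p-p_k\|_{C^3}\le r$, and $f$ in a bounded subset of $C^2[0,1]$ with $f(1)=0$.*

*Proof.* After the substitution $z=\sigma\zeta$ we must consider $\int_0^{1/\sigma}Ae^{i\Theta}d\zeta$, where $A=\zeta^{2j}f(\sigma\zeta)$ and

$$\Theta=\vartheta(\sigma\zeta)+\sum_{l<k}\alpha_l\zeta^{2l}p_l(\sigma\zeta)+\zeta^{2k}p(\sigma\zeta).$$

On bounded intervals, $\Theta-Q_\alpha\to0$ in $C^3$ and $A-f(0)\zeta^{2j}\to0$ in $C^2$, uniformly in the parameters. For a large fixed $\zeta_0$ and $\zeta_0\le\zeta\le1/\sigma$ we have

$$\Theta'\ge c\zeta^{2k-1},\qquad|\Theta^{(l)}|\le C\zeta^{2k-l}\quad(l\le3),\qquad|A^{(l)}|\le C\zeta^{2k-l}\quad(l\le2).$$

On this interval, two integrations by parts give

$$\int Ae^{i\Theta}=\Big[\Big(\frac A{i\Theta'}+\frac{(A/\Theta')'}{\Theta'}\Big)e^{i\Theta}\Big]-\int\Big(\frac{(A/\Theta')'}{\Theta'}\Big)'e^{i\Theta}.\tag{17}$$

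At $\zeta=1/\sigma$ the first boundary term vanishes because $f(1)=0$, and the second is $O(\sigma^{2k-1})$. The last integrand is $O(\zeta^{-2k})$, so we may pass to the limit uniformly.

The limit is the same expression with $Q_\alpha$ and $f(0)\zeta^{2j}$ in place of $\Theta$ and $A$. We may assume that all zeros of $Q_\alpha'$ lie in $|\zeta|<\zeta_0$. Turning the contour of the last integral to the ray and undoing the integrations by parts, we obtain $f(0)I_j(\alpha)$. ∎

## 6. Construction of mixing solutions

We now prove the following form of Theorem 1.1.

**THEOREM 6.1.** *Assume the hypotheses of Theorem* 1.1, *and let $k$ be large enough that* (13) *holds. For every smooth $\vartheta$ there is an initial angle*

$$\theta^0\in\vartheta+\operatorname{span}\{\chi_0,\dots,\chi_k\}$$

*for which $\gamma^t\rightharpoonup\bar\gamma$ and*

$$M(u^t)-M(\gamma_\times)\asymp t^{-1/(4k+1)}\qquad(t\to\infty).$$

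Since $\chi_0(0)\ne0$, we may assume that $\vartheta(0)=0$. By (9), the form (16) is preserved by (5), with

$$\dot a_j=-\int_0^1\psi_j\,\omega\sin\theta\,dz,\qquad\partial_tS(z)=-\int_0^1\frac{H(z,\tilde z)}{\mu_0(z)}\,\tilde z^{2k}\omega(\tilde z)\sin\theta(\tilde z)\,d\tilde z.$$

**6.1. The equations in the layer.** Let $E=F/(\mu_0(0)\sigma)$. We apply Lemma 5.2 to $F$, to $\dot a_j$, and to $\partial_tS$ and its first three derivatives in $z$. This is allowed because $\omega(1)=0$. Using (9) and (14), we get

$$E=U(\alpha)+o(1),\tag{18}$$

$$\dot a_j=\mu_0(0)\beta_j\sigma^{2j+1}\Big(\frac{\partial U}{\partial\alpha_j}+o(1)\Big),\tag{19}$$

$$\partial_tS=\mu_0(0)\beta_k^2\sigma^{2k+1}\big(-\operatorname{Im}I_k(\alpha)\,p_k+o(1)\big)\quad\text{in }C^3.\tag{20}$$

These hold as $\sigma\to0$, uniformly for $\alpha\in B$ and $\|p-p_k\|_{C^3}\le r$.

Fix a small $\sigma_0>0$, and call a state *admissible* if

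$$\sigma\le\sigma_0,\qquad\|p-p_k\|_{C^3}\le r,\qquad\alpha\in B,\qquad E\le U_1.$$

We use the initial states with $\sigma=\sigma_0$, $p=p_k$, and $\alpha\in B$. Their angles lie in $\vartheta+\operatorname{span}\{\chi_0,\dots,\chi_k\}$.

**LEMMA 6.2.** *Let $\sigma_0$ be small enough. A solution which starts at one of these initial states and is admissible there remains admissible until $E=U_1$. While it is admissible, $-\dot\sigma\asymp\sigma^{4k+2}$. At every admissible state with $E=U_1$ one has $\dot E>0$.*

*Proof.* At an admissible state, (18) gives $U\le U_1+c_0$. By (15), $\alpha\notin\partial B$ and $\operatorname{Im}I_k\le-c_0$. Then (20) gives

$$\partial_tS(0)\asymp\sigma^{2k+1},\qquad\|\partial_tS-\partial_tS(0)\,p_k\|_{C^3}\le\frac r2\,\partial_tS(0).$$

The first relation says that $-\dot\sigma\asymp\sigma^{4k+2}$. Integrating the second from the initial time gives $\|p-p_k\|_{C^3}\le r/2$. So only the condition on $E$ can fail first.

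If $E=U_1$, then $|\nabla U|\ge c_0$ by (15) and (18). By (19), $|\dot a_j|\ge c\sigma^{2k-1}$ for some $j<k$. So (10) gives $\dot F\ge c\sigma^{4k-2}$, and therefore

$$\dot E=\frac{\dot F}{\mu_0(0)\sigma}-E\,\frac{\dot\sigma}\sigma\ge c\sigma^{4k-3}-C\sigma^{4k+1}>0.\qquad∎$$

**6.2. Proof of Theorem 6.1.** Suppose that none of our solutions is admissible for all $t\ge0$. We define a map $e:B\to B$. If the initial state with parameter $\alpha$ has $E\ge U_1$, let $e(\alpha)=\alpha$. Otherwise let $e(\alpha)$ be the value of the parameter at the first time that $E=U_1$.

By Lemma 6.2 the level $E=U_1$ is crossed transversally, so $e$ is continuous. By (15) and (18), $e$ is the identity on $\partial B$, and $U(e(\alpha))\ge U_1-c_0$ for all $\alpha$. Thus $e$ omits the minimum points of $U$, which lie in the interior of $B$. This contradicts Brouwer's theorem.

Hence some solution is admissible forever. For this solution $\sigma\asymp t^{-1/(4k+1)}$. Also $-F\asymp\sigma$, because $E$ is bounded and $E\le U_1<0$. With (6), this gives the rate.

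On each compact subinterval of $(0,1)$ and for large $t$,

$$\theta'=\sigma^{-2k}z^{2k-1}(2kp+zp')+O(\sigma^{2-2k})\ge c\sigma^{-2k},\qquad|\theta''|\le C\sigma^{-2k}.$$

So Lemma 2.2 shows that $\gamma^t\rightharpoonup\bar\gamma$. ∎

If $u^{t_n}$ converged in measure along some sequence $t_n\to\infty$, then $\bar\gamma$ would be the plan of a map. This completes the proof of Theorem 1.1. For constant densities and $\vartheta=0$, the angle $\theta^0$ is an entire function of $z$, so $u^0$ is real analytic.

## 7. Stable mixing for the Dirichlet regularization

With $\mathcal A=e^{\varepsilon\Delta_D}$ the boundary value of the angle cannot move, and no shooting is needed.

*Proof of Theorem* 1.2. Section 2 applies with $d=2$ and with the boundary condition $g(0)=0$ in (4). Now $G(z,\tilde z)=z\tilde zH(z,\tilde z)$ with $H$ smooth.

The Hopf lemma for the heat equation gives $H(z,0)>0$ for $0<z\le1$. In terms of orthonormal Dirichlet eigenfunctions, $H(0,0)=\sum e^{-\tau\lambda_n}\varphi_n'(0)^2$, which is also positive. We may therefore take $\mu_0(z)=H(z,0)$. Let $u_*=\rho x$ be a smooth radially increasing diffeomorphism of the disc with $\rho(1)$ small, and let $\mu_1=(u_*)_\#\mu_0$.

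Write $\theta=a+zS(z)$ and $s=S(0)$. By (5), $a$ is constant in time, and

$$\partial_tS(z)=-\operatorname{Im}\int_0^1A_z(\tilde z)e^{i\theta(\tilde z)}d\tilde z,\qquad A_z(\tilde z)=\tilde z(1-\tilde z)\rho(\tilde z)\frac{H(z,\tilde z)}{H(z,0)}.$$

Consider the nonempty open set of angles for which

$$\sin a>\tfrac12,\qquad s>s_0,\qquad\|S-s\|_{C^4}<s/4.\tag{21}$$

In this set $\theta'\ge s/2$. The function $A_z$ vanishes at both endpoints, and

$$A_z'(0)=1,\qquad A_z'(1)=-\rho(1)H(z,1)/H(z,0).$$

Formula (17) and one more integration by parts give

$$\int_0^1A_ze^{i\theta}d\tilde z=-\frac{e^{ia}}{s^2}+\frac{A_z'(1)e^{i\theta(1)}}{\theta'(1)^2}+O(s^{-3}),$$

in the $C^4$ norm with respect to $z$. Hence

$$\|s^2\partial_tS-\sin a\|_{C^4}\le C\rho(1)+C_\rho/s,$$

where $C$ does not depend on $\rho$.

Choose $\rho$ and then $s_0$ so that the right-hand side is less than $1/20$. Then $\dot s\asymp s^{-2}$ and $\|\partial_tS-\dot s\|_{C^4}\le\dot s/4$. So the set (21) is forward invariant, and $s\asymp t^{1/3}$. Lemma 2.2 applies to every solution in this set. ∎

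## 8. Generic limits

In this section we prove Theorem 1.3. The domain $\Omega_0$ is now any smooth bounded convex domain, and the densities need not be symmetric.

**8.1. Properties of the flow.** We write $H^{-1}$ for the dual of $H^1=H^1(\Omega_0;\mathbb R^d)$, and we give $g\in H^1$ the norm of $g/\mu_0$ in $H^1(d\mu_0)$. We use only the following properties of $\mathcal K$.

- (K1) $\mathcal K=\mathcal P\mathcal K\mathcal P$ is symmetric and nonnegative on $\mathfrak H$, and its null space consists of the gradients.
- (K2) $\mathcal K$ is bounded from $H^{-1}$ to $H^1$, and from $W^{j,p}$ to $W^{j+2,p}$ for $j\ge0$ and $1<p<\infty$.
- (K3) The $H^1$ closure of the range of $\mathcal K$ contains all smooth, compactly supported, divergence-free fields.

For the Stokes operator these are standard [7]. For the heat operators, (K1) and (K2) follow from injectivity and smoothing of $\mathcal A$ and boundedness of $\mathcal P$ on Sobolev spaces.

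To check (K3) for the heat operators, let $f\in H^{-1}$ annihilate the range of $\mathcal K$. Then $\|\mathcal A\mathcal Pf\|^2=\langle f,\mathcal Kf\rangle=0$. So $\mathcal Pf$ annihilates all eigenfunctions of the Laplacian, and hence all of $H_0^1$. Thus $f$ annihilates the fields in (K3).

For bounded $u$ define $\mathcal B_u:\mathfrak H\to H^{-1}$ by

$$\langle\mathcal B_uw,g\rangle=\int_{\Omega_0}u\cdot(w\cdot\nabla)(g/\mu_0)\,dx.$$

Its norm is at most $C\|u\|_\infty$. If $u$ is smooth and $w=\mathcal Pw$, then $\mathcal B_uw=-\mu_0^{-1}w\cdot\nabla u$. So (1) reads $\partial_tu=\mathcal B_u\mathcal Ku$.

Let $u,\tilde u$ be two solutions with velocities $v,\tilde v$. Put $f=\tilde u-u$, $w=\mathcal Kf$, and $n(t)=\|f\|_{H^{-1}}$. Then

$$\partial_tf+\tilde v\cdot\nabla f=\mathcal B_uw.\tag{22}$$

Testing with fields $g$ for which $g/\mu_0$ is transported by $\tilde v$, we get

$$\dot n\le C\|\tilde v\|_{C^1}\,n+C\|w\|_{\mathfrak H}.\tag{23}$$

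By (K2), velocities are uniformly bounded in $C^1$, and a $C^j$ bound for $u$ gives a $C^{j+1}$ bound for $v$. By induction, all $C^j$ norms of $u^t$ are bounded on bounded time intervals, locally uniformly in $u^0$. The same holds backward in time. Together with (23) and interpolation, this shows that the time $t$ maps of the flow are homeomorphisms of $\mathfrak D$.

**8.2. Linearization at a nonconvex potential.** Let $Y=\nabla\phi$ with $\phi$ Lipschitz. The operator $\mathcal L=\mathcal K\mathcal B_Y$ maps $\mathfrak H$ into $H^1$, so it is compact on $\mathfrak H$.

**LEMMA 8.1.** *If $\phi$ is not convex, then $\mathcal L$ has a positive eigenvalue.*

*Proof.* Let $V=\mathcal K^{1/2}\mathfrak H$, with the inner product determined by $(\mathcal Kf,g)_V=\langle f,g\rangle$. By (K2) and duality, $V$ embeds in $H^1$, and $\mathcal K$ maps $H^{-1}$ into $V$. The smooth fields $\mathcal KC^\infty$ are dense in $V$. For two such fields,

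$$(\mathcal Lw,g)_V-(\mathcal Lg,w)_V=\int\nabla\phi\cdot[w/\mu_0,\,g/\mu_0]\,d\mu_0=0,$$

because the bracket of two tangential fields preserving $\mu_0$ is again such a field. So $\mathcal L$ is compact and self-adjoint on $V$.

Suppose it has no positive eigenvalue. Then $\langle\mathcal B_Yw,w\rangle\le0$ on $V$. By (K3), the same is true for all smooth, compactly supported, divergence-free $w$.

Take orthonormal vectors $\xi,\xi'$ and $\chi\in C_c^\infty(\Omega_0)$, and let

$$w=(\partial_{\xi'}\Psi)\xi-(\partial_\xi\Psi)\xi',\qquad\Psi=\kappa^{-1}\chi\sin(\kappa\,\xi'\cdot x).$$

Since $w\cdot\xi'=O(1/\kappa)$, the field $(w\cdot\nabla)(w/\mu_0)=\operatorname{div}(w\otimes w/\mu_0)$ stays bounded as $\kappa\to\infty$. It converges to $\xi\,\partial_\xi(\chi^2/2\mu_0)$ in distributions, and hence weak\* in $L^\infty$. Therefore

$$\int\partial_\xi\phi\;\partial_\xi(\chi^2/\mu_0)\,dx\le0$$

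for all $\chi$. This means that $\partial_\xi^2\phi\ge0$ in distributions, for every $\xi$. As $\Omega_0$ is convex, $\phi$ is convex. ∎

**8.3. Escape from a nonconvex limit.** Let $M_\infty(u^0)=\lim_{t\to\infty}M(u^t)$.

Suppose that $u^t\rightharpoonup Y$. By (K2), $\mathcal Ku^t\to\mathcal KY$ in $C^1$. Then (2) forces $\mathcal KY=0$. Thus $Y=\nabla\phi$ for a Lipschitz function $\phi$, and $v^t\to0$ in $C^1$.

**PROPOSITION 8.2.** *If $\phi$ is not convex, then $M_\infty:\mathfrak D\to\mathbb R$ is discontinuous at $u^0$.*

*Proof.* We compare $u$ with a second solution $\tilde u$. Applying $\mathcal K$ to (22) gives

$$\dot w=\mathcal Lw+R,\qquad R=\mathcal K\mathcal B_{u^t-Y}w-\mathcal K(\tilde v\cdot\nabla f).$$

The fields $(w\cdot\nabla)(\mathcal Kg/\mu_0)$ with $\|w\|_{H^1}\le1$ and $\|g\|_{\mathfrak H}\le1$ form a precompact subset of $L^1$. Since $u^t-Y\to0$ weak\* in $L^\infty$, the norm $\epsilon(t)$ of $\mathcal K\mathcal B_{u^t-Y}:H^1\to\mathfrak H$ tends to zero.

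For the second term of $R$, integration by parts gives

$$|(\tilde v\cdot\nabla f,\mathcal Kg)|\le C\|\tilde v\|_{C^1}\,n\,\|\mathcal Kg\|_{H^2}.$$

Since $\|w\|_{H^1}\le Cn$, we obtain

$$\|R\|_{\mathfrak H}\le C\big(\epsilon(t)+\|\tilde v\|_{C^1}\big)n.\tag{24}$$

*The splitting.* By Lemma 8.1 there is $e\ne0$ with $\mathcal Le=\lambda e$ and $\lambda>0$. Choose $0<\lambda_-<\lambda_+<\lambda$ so that no point of the spectrum of $\mathcal L$ has real part in $[\lambda_-,\lambda_+]$. Split $\mathfrak H$ into the two corresponding spectral subspaces. Give them equivalent norms in which $e^{t\mathcal L}$ expands by at least $e^{\lambda_+t}$ and by at most $e^{\lambda_-t}$, respectively. Let $w_+$ and $w_-$ be the norms of the two components of $w$.

As long as $\epsilon(t)\le\epsilon_0$ and $\|\tilde v\|_{C^1}\le\epsilon_0$, (23) and (24) give, for almost every $t$,

$$\dot w_+\ge\lambda_+w_+-C\epsilon_0n,\qquad\dot w_-\le\lambda_-w_-+C\epsilon_0n,\qquad\dot n\le C\epsilon_0n+C(w_++w_-).\tag{25}$$

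*The perturbation.* Choose $e'\in\mathcal KC^\infty$ close to $e$. Let $g^r$ be the flow of $-e'/\mu_0$, which preserves $\mu_0$. Let $\tilde u$ be the solution with $\tilde u^T=u^T\circ g^r$.

At time $T$ we have $f/r\to\mathcal B_{u^T}e'$ as $r\to0$. This limit is bounded in $H^{-1}$ uniformly in $T$. Also $\mathcal K\mathcal B_{u^T}e'\to\mathcal Le'$ as $T\to\infty$, and $\mathcal Le'$ is close to $\lambda e$. So there is a constant $C_0$ such that, for each large $T$ and all sufficiently small $r>0$,

$$w_+>0,\qquad w_-\le\tfrac12w_+,\qquad n\le C_0w_+\qquad\text{at time }T.$$

*The cone.* Let $m=w_-+\nu n$, where $0<\nu<\min(1,1/(2C_0))$. Then $m<w_+$ at time $T$. While $m\le w_+$, (25) gives

$$\dot w_+\ge(\lambda_+-C\epsilon_0/\nu)\,w_+,\qquad\dot m\le(\lambda_-+2C\nu+2C\epsilon_0/\nu)\,w_+.$$

Fix $\nu$, and then $\epsilon_0$, so small that the first coefficient is larger than the second. These choices do not depend on $T$ or $r$. Take $T$ so large that $\epsilon(t)\le\epsilon_0$ for $t\ge T$.

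If $\|\tilde v^t\|_{C^1}\le\epsilon_0$ for all $t\ge T$, then $w_+-m$ increases and $w_+$ grows exponentially forever. This is impossible, since both maps are bounded. So $\|\tilde v^{t_1}\|_{C^1}>\epsilon_0$ for some $t_1\ge T$.

*The drop in cost.* The fields $\mathcal K\tilde u$ are bounded in $W^{2,p}$ with $p>d$, and $\|\mathcal K\tilde u\|_{\mathfrak H}^2\le C(\tilde u,\mathcal K\tilde u)$. By interpolation, $(\tilde u,\mathcal K\tilde u)\ge c(\epsilon_0)>0$ at time $t_1$. The time derivative of this quantity is $2\langle\mathcal B_{\tilde u}\mathcal K\tilde u,\mathcal K\tilde u\rangle$, which is uniformly bounded. So (2) gives

$$M_\infty(\tilde u^0)\le M(\tilde u^T)-c_1,$$

with $c_1>0$ independent of $T$ and $r$.

Finally, fix $T$ so large that also $M(u^T)<M_\infty(u^0)+c_1/2$, and let $r\to0$. Then $\tilde u^0\to u^0$ in $\mathfrak D$, while $\limsup M_\infty(\tilde u^0)\le M_\infty(u^0)-c_1/2$. ∎

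**8.4. Proof of Theorem 1.3.** The space $\mathfrak D$ is a closed subset of the open set of embeddings in $C^\infty(\bar\Omega_0;\mathbb R^d)$, so it is completely metrizable. The function $M_\infty$ is a pointwise limit of continuous functions. By Baire's theorem, its points of continuity form a dense $G_\delta$ set.

Let $u^0$ be such a point. If $u^t\rightharpoonup Y$, then $Y$ is the gradient of a convex function by Proposition 8.2. If the convergence is strong, then also $Y_\#\mu_0=\mu_1$, and so $Y=u_*$. ∎
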